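\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fin}{\hfill$\square$}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE\bf A Short Convergence Proof for Distributed\\
Nonconvex Learning with Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
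This paper gives an elementary proof that Compressed ADMM-Tracking
Gradient, an algorithm of Carnevale and Bastianello, converges almost
surely to the stationary set of a nonconvex problem. The proof has two
estimates: in summed mean square, the steps bound the tracking error,
and the tracking error bounds the steps. It needs no spectral
decomposition, timescale separation theorem, or stochastic invariance
principle. It also yields an explicit range for the relaxation
parameter that depends on the compressors alone. A two-agent example
shows that the step-size threshold must be chosen after the ADMM
parameters, which corrects the order of quantifiers in the original
statement.
\end{abstract}

\section{Introduction}

In cooperative learning, $N$ agents fit a common model to data spread
over a network. They do so by solving
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x), \qquad f(x):=\sum_{i=1}^N f_i(x),
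\end{equation}
where the smooth, possibly \emph{nonconvex} loss $f_i$ is known only to
agent $i$. For large $n$, messages need to be compressed. Carnevale and
Bastianello~\cite{source} addressed this setting by adding compression
and error feedback to ADMM-Tracking Gradient~\cite{atg}, and proved
almost sure convergence to the stationary set. Our subject is \emph{a
simpler proof of their theorem}.

The proof in~\cite{source}, the only one we know of, first removes the
marginally stable modes of ADMM, using a spectral result
from~\cite{radmm} and a change of coordinates from~\cite{atg}. It then
builds Lyapunov functions for a boundary layer system and a reduced
system, and concludes by citing a stochastic timescale separation
theorem. General frameworks of this kind are developed
in~\cite{unifying} and, more recently, in~\cite{operator}. They take
stability or contraction of the fast dynamics as a hypothesis, and the
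stochastic result in~\cite{operator} relies on a linearly convergent
reduced system.

We follow instead the \emph{small-gain} principle~\cite{zames}, which
was applied to gradient tracking in~\cite{diging}. Related estimates on
finite sums of squared errors appear in~\cite{xu,zhang}. Lyapunov
functions that include the memory of a compressor come
from~\cite{diana,ef21} and, closest to our setting, from the analysis
of compressed iterations of contractive maps in~\cite{chraibi}. The
ADMM map is only nonexpansive, so we obtain contraction from an error
bound, a familiar device for averaged operators~\cite{bnp}.

Our contribution is a short treatment of the compressed ADMM block in
its original variables. When the input of this block is zero, three
one-line estimates add up to an energy inequality with no cross terms.
Subtracting an equilibrium reduces every other input to this case, and
minimizing over that equilibrium disposes of the marginal modes without
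identifying them. The rest is the usual analysis of inexact gradient
descent. We use no lemma from the works above, only linear algebra, the
descent lemma, and monotone convergence.

\noindent\textit{Notation:}
$\norm{\cdot}$ is the Euclidean norm and $\col$ stacks vectors. A
symbol without its node or edge index denotes the stack over that
index. For $a=\col(a_1,\dots,a_N)$, we set $\bar a:=\frac1N\sum_i a_i$
and $a_\perp:=a-\one\bar a$, where $\one b$ stacks $N$ copies of $b$.
Thus $\norm{a}^2=N\norm{\bar a}^2+\norm{a_\perp}^2$. For a random
sequence $(a^t)_{t\ge0}$ and an integer $\tau\ge0$, we write
\[
  \norm{a}_\tau:=\Big(\sum_{t=0}^{\tau}\E\norm{a^t}^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality.

\section{Problem Description and Preliminaries}

\subsection{Problem Setup}

The agents are the nodes $\cV=\{1,\dots,N\}$ of a connected undirected
graph. The set $\cE$ contains both orientations of every edge, and
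agent $i$ has neighbor set $\cN_i$ and degree $d_i$.

\begin{assumption}\label{ass:cost}
Every $f_i$ has an $L$-Lipschitz gradient, with $L>0$, and
$f(x)\to\infty$ as $\norm{x}\to\infty$.\fin
\end{assumption}

In particular, $f$ is bounded below. The target set is
\[
  \cX^\star:=\{\one x^\star \mid x^\star\in\R^n,\ \nabla f(x^\star)=0\}.
\]

\subsection{ADMM-Tracking Gradient}

In the method of~\cite{atg}, agent $i$ holds an estimate
$x_i^t\in\R^n$ and a variable $z_{ij}^t\in\R^{2n}$ for each
$j\in\cN_i$. With $v_i^t:=\col(x_i^t,\nabla f_i(x_i^t))$ and parameters
$\rho,\gamma,\delta>0$, it computes
\begin{subequations}\label{eq:local}
\begin{align}
  u_i^t=\col(y_i^t,s_i^t)
    &=\frac{v_i^t+\sum_{j\in\cN_i}z_{ij}^t}{1+\rho d_i},\label{eq:u}\\
  x_i^{t+1}&=x_i^t+\gamma\,(y_i^t-x_i^t-\delta s_i^t).\label{eq:x}
\end{align}
\end{subequations}
The vector $u_i^t$ is meant to track the network average $\bar v^t$.
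For this purpose, agent $i$ sends $2\rho u_i^t-z_{ij}^t$ to agent $j$,
who moves $z_{ji}^t$ toward the received value.

\section{Compressed ADMM-Tracking Gradient}

The algorithm of~\cite{source} replaces that message by a running
estimate $m_{ij}^t\in\R^{2n}$, whose increments pass through a random
compressor $\cC_i$. It consists of~\eqref{eq:local} and
\begin{subequations}\label{eq:edge}
\begin{align}
  z_{ij}^{t+1}&=(1-\alpha)z_{ij}^t+\alpha m_{ji}^t,\\
  m_{ij}^{t+1}&=m_{ij}^t+\cC_i(2\rho u_i^t-z_{ij}^t-m_{ij}^t),
\end{align}
\end{subequations}
with $\alpha\in(0,1)$ and an arbitrary initial point $(x^0,z^0,m^0)$.
In the implementation, agent $i$ reads $m_{ji}^t$ from a local copy
$\hat m_{ji}^t$. The copy has the same initial value and the same
increments, so we identify the two.

\begin{assumption}\label{ass:comp}
There is $c\in(0,1)$ such that, for every $i\in\cV$ and $a\in\R^{2n}$,
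\[
  \E[\cC_i(a)]=a,\qquad \E\norm{\cC_i(a)-a}^2\le(1-c)\norm{a}^2 .
\]
As usual, the compressors are drawn afresh at each iteration, so these
relations hold conditionally on the past.\fin
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:cost} and~\ref{ass:comp}, let
$\bar\alpha\in(0,1)$ be the positive root of $\alpha+\alpha^2/c=1$. For
every $\rho>0$, $\alpha\in(0,\bar\alpha)$, and $\bar\delta>0$, there is
$\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, all
$\delta\in(0,\bar\delta)$, and all initial points, the iterates
of~\eqref{eq:local}--\eqref{eq:edge} satisfy
\begin{equation}\label{eq:claim}
  \lim_{t\to\infty}\dist(x^t,\cX^\star)=0\quad\text{almost surely.}
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof}.

\begin{remark}
The choice $\bar\delta=2N/(L\sqrt N)$ gives~\cite[Th.~1]{source},
without the almost sure bound on the compressors assumed there. One
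point of wording differs. In~\cite{source}, both $\bar\alpha$ and
$\bar\gamma$ are quantified before $\rho$ and $\alpha$, although the
proof works with these two parameters fixed. Theorem~\ref{th:main}
confirms this uniformity for $\bar\alpha$. For $\bar\gamma$ it is
false: Section~\ref{sec:example} shows that $\bar\gamma$ must depend on
both $\rho$ and $\alpha$.\fin
\end{remark}

\section{Algorithm Analysis}

The analysis has three parts. Section~\ref{sec:loop} describes the
algorithm as a feedback loop of two blocks.
Sections~\ref{sec:tracking} and~\ref{sec:descent} bound the gain of
each block, and Section~\ref{sec:proof} closes the loop. Throughout,
Assumptions~\ref{ass:cost} and~\ref{ass:comp} hold, and $\rho>0$,
$\alpha\in(0,\bar\alpha)$, and $\bar\delta>0$ are fixed.

\subsection{Interpretation as a Feedback Loop}\label{sec:loop}

The signals in the loop are the \emph{tracking error} and the
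\emph{step direction},
\[
  \eps^t:=u^t-\one\bar v^t,\qquad h^t:=(x^{t+1}-x^t)/\gamma .
\]
The tracking block~\eqref{eq:u},~\eqref{eq:edge} is disturbed by the
motion $\gamma h^t$ of the estimates. The descent block~\eqref{eq:x} is
disturbed by $\eps^t$.

The gradients grow at most linearly, so Assumption~\ref{ass:comp} and
induction on $t$ show that all iterates have finite second moments.
Hence every norm $\norm{\cdot}_\tau$ below is finite. The letter $C$
denotes finite deterministic constants that may depend on all
parameters and on the initial point, but \emph{not on} $\tau$.

\subsection{Tracking Block}\label{sec:tracking}

The first lemma says that slowly moving estimates are tracked well.

\begin{lemma}\label{lem:tracking}
There is $K_1>0$, independent of $\gamma$, $\delta$, and the initial
point, such that, for all $\tau$,
\begin{equation}\label{eq:gain1}
  \norm{\eps}_\tau\le C+\gamma K_1\norm{h}_\tau .
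\end{equation}
\end{lemma}

See Appendix~\ref{app:tracking} for the proof.

\subsection{Descent Block}\label{sec:descent}

The second lemma gives the reverse bound and reduces convergence to
square summability of the tracking error.

\begin{lemma}\label{lem:descent}
Let $\delta\in(0,\bar\delta)$, $0<\gamma\le\min\{1,1/(\bar\delta L)\}$,
and $K_2:=2(2+\bar\delta L)(1+\bar\delta)$. Then, for all $\tau$,
\begin{equation}\label{eq:gain2}
  \norm{h}_\tau\le C+K_2\norm{\eps}_\tau .
\end{equation}
If moreover $\sup_\tau\norm{\eps}_\tau<\infty$, then~\eqref{eq:claim}
holds.\fin
\end{lemma}

See Appendix~\ref{app:descent} for the proof.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Set $\bar\gamma:=\min\{1,\,1/(\bar\delta L),\,1/(K_1K_2)\}$ and let
$\gamma\in(0,\bar\gamma)$. Substituting~\eqref{eq:gain2}
into~\eqref{eq:gain1} gives
\[
  (1-\gamma K_1K_2)\norm{\eps}_\tau\le C\qquad\text{for all }\tau .
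\]
Thus $\sup_\tau\norm{\eps}_\tau<\infty$, and Lemma~\ref{lem:descent}
yields~\eqref{eq:claim}.\fin

\section{A Two-Agent Example}\label{sec:example}

This section plays no role in the proof of Theorem~\ref{th:main}; it
justifies the order of the quantifiers. Take two agents joined by an
edge, $n=1$, identity compressors, and
\[
  f_1(x)=-x^2/2,\qquad f_2(x)=x^2 .
\]
All assumptions of this paper and of~\cite{source} hold, with $L=2$ and
$\cX^\star=\{0\}$.

\begin{proposition}\label{prop:example}
Fix any $\gamma,\delta>0$. In each of the following cases, $(x^t)$ is
unbounded for some initial point:
(i) $\alpha\in(0,1)$ is fixed and $\rho>0$ is small enough;
(ii) $\rho\in(0,\delta)$ is fixed and $\alpha>0$ is small enough.\fin
\end{proposition}

See Appendix~\ref{app:example} for the proof.

\section{Conclusions}

Almost sure convergence of Compressed ADMM-Tracking Gradient follows
from one energy inequality for the tracker and the descent lemma for
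the average estimate. The resulting condition $\alpha+\alpha^2/c<1$
does not involve the graph, the costs, or the penalty $\rho$, and any
$\delta>0$ is admissible once $\gamma$ is small enough.

\appendix

\subsection{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}

Regard $w=(z,m,v)$ as a free variable and call $v$ its \emph{input}.
Define $u$ by~\eqref{eq:u}, and set $\eps:=u-\one\bar v$ and
\[
  p_{ij}:=m_{ji}-z_{ij},\qquad e_{ij}:=2\rho u_i-z_{ij}-m_{ij}.
\]
All four are linear functions of $w$. With the input held fixed,
update~\eqref{eq:edge} maps $w$ to
\begin{equation}\label{eq:step}
  w^+=w+(\alpha p,\ e+\xi,\ 0),
\end{equation}
where $\xi_{ij}:=\cC_i(e_{ij})-e_{ij}$. We use only that $\E\xi=0$ and
$\E\norm{\xi}^2\le(1-c)\norm{e}^2$. In Steps 1--3, $w$ is
deterministic.

\smallskip\noindent\emph{Step 1: energy at zero input.}
Let $v=0$. Then $(Tz)_{ij}:=2\rho u_i-z_{ij}$ is linear in $z$.
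Expanding the square and using
$\sum_{j\in\cN_i}z_{ij}=(1+\rho d_i)u_i$, we get
\begin{equation}\label{eq:T}
  \norm{Tz}^2=\norm{z}^2-4\rho\norm{u}^2 ,
\end{equation}
so $\norm{T}\le1$. Let $P$ be the isometry $(Pm)_{ij}:=m_{ji}$. Since
$p=Pm-z$ and $e=Tz-m$, step~\eqref{eq:step} gives
\begin{gather*}
  z^+=(1-\alpha)z+\alpha Pm,\qquad m^+=Tz+\xi,\\
  e^+=Tz^+-m^+=\alpha Tp-\xi .
\end{gather*}
Taking squared norms and using $\E\xi=0$, we obtain
\begin{align*}
  \norm{z^+}^2&=(1-\alpha)\norm{z}^2+\alpha\norm{m}^2
                 -\alpha(1-\alpha)\norm{p}^2,\\
  \E\norm{m^+}^2&\le\norm{z}^2+(1-c)\norm{e}^2,\\
  \E\norm{e^+}^2&\le\alpha^2\norm{p}^2+(1-c)\norm{e}^2 .
\end{align*}
Add these with weights $1/\alpha$, $1$, and $1/c$. For the energy
\[
  Q(w):=\norm{z}^2/\alpha+\norm{m}^2+\norm{e}^2/c
\]
and $\beta:=1-\alpha-\alpha^2/c>0$, the result is
\begin{equation}\label{eq:energy}
  \E\,Q(w^+)\le Q(w)-\beta\norm{p}^2-c\norm{e}^2
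  \quad\text{if } v=0 .
\end{equation}

\smallskip\noindent\emph{Step 2: equilibria.}
Let $\cS:=\{w\mid p=0,\ e=0\}$. Equivalently, $w\in\cS$ if and only if
\begin{equation}\label{eq:equil}
  m=Pz,\qquad z_{ij}+z_{ji}=2\rho u_i\quad\forall(i,j)\in\cE .
\end{equation}

(a) \emph{We have $\eps=0$ on $\cS$.} By~\eqref{eq:equil}, $u_i=u_j$
along edges, so all $u_i$ agree. Summing~\eqref{eq:equil} over $\cE$
gives $\sum_{\cE}z_{ij}=\rho\sum_i d_iu_i$. By~\eqref{eq:u},
$\sum_i(1+\rho d_i)u_i=\sum_iv_i+\sum_{\cE}z_{ij}$, and hence
$\bar u=\bar v$.

(b) \emph{Every $v$ is the input of a point of $\cS$.} The range of the
Laplacian of a connected graph consists of the vectors with zero sum.
So there are $\varphi_i\in\R^{2n}$ with
$\sum_{j\in\cN_i}(\varphi_i-\varphi_j)=\bar v-v_i$. Take
$z_{ij}=\rho\bar v+\varphi_i-\varphi_j$ and $m=Pz$. Then $u_i=\bar v$,
and~\eqref{eq:equil} holds.

\smallskip\noindent\emph{Step 3: contraction at any fixed input.}
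Call $\tilde w$ a \emph{representative} of $w$ if it has zero input and
$w-\tilde w\in\cS$. Representatives exist by~(b). They have the same
$p$ and $e$ as $w$ and, by~(a), the same $\eps$. Define
\[
  \nu(w):=\inf\{Q(\tilde w)^{1/2}\mid \tilde w\text{ represents }w\}.
\]
Applying~\eqref{eq:T} to a representative, for which $u=\eps$, gives
$4\rho\norm{\eps}^2\le\norm{\tilde z}^2\le Q(\tilde w)$. Therefore
\begin{equation}\label{eq:output}
  2\sqrt\rho\,\norm{\eps}\le\nu(w).
\end{equation}

The function $Q^{1/2}$ is a seminorm, and linear combinations of
representatives represent the corresponding combinations. Hence $\nu$
is a seminorm. It vanishes on $\cS$, the kernel of $w\mapsto(p,e)$, so
it induces a seminorm on the range of that map. In finite dimension,
every seminorm is at most a multiple of the Euclidean norm. Thus there
is $\theta\in(0,1)$ such that, for all $w$,
\[
  (1-\theta^2)\,\nu(w)^2\le\beta\norm{p}^2+c\norm{e}^2 .
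\]
If $\tilde w$ represents $w$, then $\tilde w^+$, formed
by~\eqref{eq:step} with the same $\xi$, represents $w^+$.
So~\eqref{eq:energy} gives
\[
  \E\,\nu(w^+)^2\le\E\,Q(\tilde w^+)
  \le Q(\tilde w)-(1-\theta^2)\,\nu(w)^2 .
\]
Taking the infimum over $\tilde w$, we conclude that
\begin{equation}\label{eq:contraction}
  \E\,\nu(w^+)^2\le\theta^2\nu(w)^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: moving input.}
Along the algorithm, $w^{t+1}=(w^t)^++(0,0,v^{t+1}-v^t)$ and
$\norm{v^{t+1}-v^t}\le(1+L)\gamma\norm{h^t}$. Since $\nu$ is a
seminorm,
\[
  \nu(w^{t+1})\le\nu\big((w^t)^+\big)+k\gamma\norm{h^t}
\]
for some $k>0$ that depends only on $\nu$ and $L$.
Use~\eqref{eq:contraction} conditionally on the past, together with the
triangle inequality for $\norm{\cdot}_\tau$, to get
\[
  \norm{\nu(w)}_\tau\le\nu(w^0)+\theta\norm{\nu(w)}_\tau
     +k\gamma\norm{h}_\tau .
\]
With~\eqref{eq:output}, this proves~\eqref{eq:gain1} for
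$K_1:=k/(2\sqrt\rho\,(1-\theta))$. None of $\nu$, $\theta$, and $k$
involves $\gamma$, $\delta$, or the initial point.\fin

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Split $\eps_i^t=\col(\eps_{y,i}^t,\eps_{s,i}^t)$ in the same way as
$u_i^t$, and let $\eta^t:=\eps_y^t-\delta\eps_s^t$. Then
$\norm{\eta^t}\le(1+\bar\delta)\norm{\eps^t}$, and~\eqref{eq:x} reads
\begin{equation}\label{eq:h}
  h^t=-x_\perp^t-\frac{\delta}{N}\one\sum_{j=1}^N\nabla f_j(x_j^t)
      +\eta^t .
\end{equation}
Thus $x_\perp^{t+1}=(1-\gamma)x_\perp^t+\gamma\eta_\perp^t$. It follows
that $\norm{x_\perp}_\tau\le\norm{x_\perp^0}
+(1-\gamma)\norm{x_\perp}_\tau+\gamma\norm{\eta}_\tau$, that is,
\begin{equation}\label{eq:perp}
  \norm{x_\perp}_\tau\le C+\norm{\eta}_\tau .
\end{equation}
Let $g^t:=\frac{\delta}{N}\one\nabla f(\bar x^t)$, and let
$b^t:=h^t+g^t$ be the deviation from exact gradient descent.
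By~\eqref{eq:h} and Assumption~\ref{ass:cost},
$\norm{b^t}\le(1+\bar\delta L)\norm{x_\perp^t}+\norm{\eta^t}$.
With~\eqref{eq:perp}, this gives
\begin{equation}\label{eq:b}
  \norm{b}_\tau\le C+\tfrac12K_2\norm{\eps}_\tau .
\end{equation}

Since $\nabla f$ is $NL$-Lipschitz, the descent lemma states that
$f(a+d)\le f(a)+\nabla f(a)^\top d+\frac{NL}{2}\norm{d}^2$. Apply it
with $a=\bar x^t$ and $d=\gamma\bar h^t$, and use
$N\norm{\bar h^t}^2\le\norm{h^t}^2$ and $\gamma\delta L\le1$.
Completing the square, as in, e.g.,~\cite{ef21}, we find
\begin{align*}
  \tfrac{2\delta}{\gamma}\big(f(\bar x^{t+1})-f(\bar x^t)\big)
  &\le2(g^t)^\top h^t+\norm{h^t}^2\\
  &=\norm{b^t}^2-\norm{g^t}^2 .
\end{align*}
Hence, on every sample path,
\begin{equation}\label{eq:path}
  \tfrac{2\delta}{\gamma}\big(f(\bar x^{\tau+1})-f(\bar x^0)\big)
  +\sum_{t=0}^{\tau}\norm{g^t}^2\le\sum_{t=0}^{\tau}\norm{b^t}^2 .
\end{equation}
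As $f$ is bounded below, taking expectations gives
$\norm{g}_\tau\le C+\norm{b}_\tau$. Then
$\norm{h}_\tau\le C+2\norm{b}_\tau$, and~\eqref{eq:b}
proves~\eqref{eq:gain2}.

Now suppose that $\sup_\tau\norm{\eps}_\tau<\infty$.
By~\eqref{eq:perp}, \eqref{eq:b}, and monotone convergence,
$\sum_{t\ge0}(\norm{x_\perp^t}^2+\norm{b^t}^2)$ has finite expectation,
so it is finite almost surely. Fix a path on which it is finite. Then
$x_\perp^t\to0$, and~\eqref{eq:path} shows that
$\nabla f(\bar x^t)\to0$ and that $f(\bar x^t)$ is bounded above. By
Assumption~\ref{ass:cost}, $(\bar x^t)$ is bounded. So $(x^t)$ is
bounded and all its cluster points lie in $\cX^\star$, which
proves~\eqref{eq:claim}.\fin

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

In the example, \eqref{eq:local}--\eqref{eq:edge} is a deterministic
linear iteration in $(x,z,m)$. Its matrix $J$ is continuous in
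$(\rho,\alpha)\in[0,\infty)\times[0,1]$. The $(x,x)$ block of $J$ is
diagonal, with first entry
\[
  \lambda_0=1+\gamma\,\frac{\delta-\rho}{1+\rho},
\]
which exceeds $1$ when $\rho<\delta$. If $\rho=0$, the update of
$(z,m)$ does not involve $x$. If $\alpha=0$, then $z$ is constant, and
the update of $x$ does not involve $m$. In both cases $J$ is block
triangular up to reordering, and $\lambda_0$ is an eigenvalue. By
continuity of the spectrum, $J$ has an eigenvalue $\lambda$ with
$|\lambda|>1$ in cases (i) and (ii).

Let $(x,z,m)$ be a complex eigenvector for $\lambda$. If $x=0$, then
$v=0$, so $\lambda z=(1-\alpha)z+\alpha Pm$ and $\lambda m=Tz$, with
$P$ and $T$ as in Appendix~\ref{app:tracking}. Since $\norm{T}\le1$,
this gives
$|\lambda|\max\{\norm{z},\norm{m}\}\le\max\{\norm{z},\norm{m}\}$, a
contradiction. Hence $x\ne0$, and the real or the imaginary part of the
eigenvector is an initial point for which $(x^t)$ is unbounded.\fin

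\end{document}
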